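\documentclass[10pt, a4paper, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{ex}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ab}{\overline{\mathcal{A}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\inte}{\operatorname{int}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Barb\u{a}lat's Lemma in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 26B15, Secondary 40E05, 44A12, 52A20}
\keywords{Barb\u{a}lat's Lemma, improper integrals, ellipsoids, support theorem, Hilbert metric}

\begin{abstract}
Barb\u{a}lat's Lemma says that a uniformly continuous function on the half-line tends to zero if its improper integral converges. In $\R^d$ with $d\ge2$, an improper integral depends on the sets that are used to exhaust the space. We use all affine images of a fixed convex body $K$ and ask for which $K$ the lemma remains true. We show that it does if and only if $K$ is \emph{not an ellipsoid}. The proof rests on a support theorem of Helgason type which requires no decay. We then consider the quantitative lemma of Farkas and Wegner, which bounds the function by the tail of its integral. A bound by the tail at a comparable distance exists if and only if the Hilbert metric of $K$ is \emph{not Gromov hyperbolic}. In that case the optimal exponent for $\alpha$-H\"older functions is $\alpha/(d+\alpha)$.
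\end{abstract}

\maketitle

\section{Barb\u{a}lat's Lemma for convex bodies}\label{SEC-I}

Barb\u{a}lat \cite{Barbalat} observed in 1959 that a uniformly continuous function on $[0,\infty)$ tends to zero as soon as its integral converges, even if it does so only conditionally. We ask whether this is true for functions of several variables.

Throughout, $d\ge2$ and $K\subset\R^d$ is a convex body, i.e., a compact convex set with interior points. Let $\A$ be the family of its images under invertible affine maps, and let $B_R$ be the closed ball of radius $R$ about the origin. We say that the \emph{$K$-integral} of a continuous function $f\colon\R^d\to\R$ exists and equals $I$ if
$$
S(R):=\sup\Bigl\{\Bigl|\int_Af-I\Bigr|\;:\;A\in\A,\ A\supseteq B_R\Bigr\}\longrightarrow0\quad\text{for }R\to\infty.
$$
This notion is independent of the choice of affine coordinates. On the real line, where $\A$ would consist of all compact intervals, it is the usual improper integral.

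\begin{thm}\label{THM-1} The following are equivalent.
\begin{itemize}
\item[(i)] Every uniformly continuous $f\colon\R^d\to\R$ whose $K$-integral exists satisfies $\lim_{|z|\to\infty}f(z)=0$.
\item[(ii)] $K$ is not an ellipsoid.
\end{itemize}
\end{thm}

Farkas and Wegner \cite{FW} gave a direct proof of the original lemma, which extends to Banach spaces and yields rates. Further variants can be found in Karafyllis, Chaillet \cite{KC} and in the survey by Sun \cite{Sun}. All of these concern one variable. For $f\in L^1(\R^d)$ the classical argument works in any dimension, but we know of no earlier treatment of conditionally convergent $K$-integrals. The difficulty is that a short interval far from the origin is the difference of two long ones, whereas two large convex bodies will in general differ along their whole boundary.

We begin with the exceptional case. We write $z=(x,y)\in\R\times\R^{d-1}$ and $e_1=(1,0)$.

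\begin{ex}\label{EX-1} Let $\sigma\in C^\infty(\R)$ be odd with $\sigma(x)=1$ for $x\ge1$. Let $\gamma\ne0$ be smooth, supported in $\{|y|\le1\}$, and orthogonal to all affine functions. Then $f(x,y)=\sigma(x)\gamma(y)$ is Lipschitz continuous and does not tend to zero. Let $A\supseteq B_2$ be an ellipsoid. For $|y|\le1$ its chord over $y$ is an interval $[x_-(y),x_+(y)]\supseteq[-1,1]$, and $x_-+x_+$ is an affine function of $y$ by Vieta's formula. Hence
$$
\int_Af=\int\gamma(y)\bigl(x_-(y)+x_+(y)\bigr)\dd y=0.
$$
\end{ex}

For the other implication we fix some notation. We put $\omega(h)=\sup\{|f(z)-f(z')|:|z-z'|\le h\}$. Since $\omega(th)\le(1+t)\omega(h)$, a uniformly continuous $f$ has \emph{linear growth}, by which we mean $|f(z)|\le C(1+|z|)$. We write $Q\Subset A$ if $Q$ is a compact subset of $\inte A$.

Closed convex sets $D_n$ converge to a closed convex set $D$ with interior points if every compact subset of $\inte D$ eventually lies in $\inte D_n$, and every compact subset of $\R^d\setminus D$ eventually misses $D_n$. This is local Hausdorff convergence. It is metrizable, and it implies that the indicator functions converge almost everywhere. By Blaschke's selection theorem, a sequence whose members contain a fixed ball has a convergent subsequence. Let $\Ab$ be the closure of $\A$ among the closed convex sets with interior points. It is affinely invariant and contains $\R^d$. It also contains all half-spaces, as one sees by magnifying $K$ about a boundary point with a unique supporting hyperplane.

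Let $Q\neq\varnothing$ be compact and convex. We call a Borel function $F$ of linear growth \emph{$(Q,M)$-controlled} if there is $J\in\R$ with $|\int_AF-J|\le M$ for all $A\in\A$ with $Q\Subset A$. We call $\phi\in C_c^\infty(\R^d)$ \emph{admissible} if it is orthogonal to all polynomials of degree at most $d+1$.

The proof uses two lemmas. The first replaces a controlled function by integrable ones, by means of G\aa{}rding's device of averaging over a group.

\begin{lem}\label{LEM-1} Let $F$ be $(Q,M)$-controlled and let $\phi$ be admissible. Then there are $g_n\in C^\infty(\R^d)$ such that, for all multi-indices $\beta$,
\begin{itemize}
\item[(a)] $|\partial^\beta g_n(z)|\le C_{n,\beta}(1+|z|)^{-d-1-|\beta|}$,
\item[(b)] $|\int_D\partial^\beta g_n|\le2M\|\partial^\beta\phi\|_1$ whenever $D\in\Ab$ and $Q+\supp\phi+B_{1/n}\Subset D$,
\item[(c)] $g_n\to\phi*F$ pointwise, and $|g_n(z)|\le C(1+|z|)$ with $C$ independent of $n$.
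\end{itemize}
\end{lem}

\begin{proof} Let $\chi_n\in C_c^\infty(GL(d))$ be probability densities, with respect to Lebesgue measure on the matrices, whose supports shrink to the identity. We arrange that $|\det T|\ge1/2$ and $T^{-1}Q\subseteq Q+B_{1/n}$ for $T\in\supp\chi_n$. Put
$$
F_n(z)=\int\chi_n(T)F(Tz)\dd T\quad\text{and}\quad g_n=\phi*F_n.
$$
For $z\ne0$ and small $w$, the matrix $U=\mathrm{Id}+wz^\top/|z|^2$ maps $z$ to $z+w$. A substitution gives
\begin{equation}\label{eq:smooth}
F_n(z+w)=|\det U|^{-d}\int\chi_n(TU^{-1})F(Tz)\dd T.
\end{equation}
Differentiating in $w$, we see that $F_n$ is smooth off the origin and that $|\partial^\beta F_n(z)|\le C_{n,\beta}|z|^{1-|\beta|}$ for $|z|\ge1$. As $\phi$ is admissible, Taylor's formula shows that convolution with $\phi$ gains a factor $|z|^{-d-2}$ for large $z$. This is (a).

Since $\int\partial^\beta\phi=0$, we have for $A\in\A$
$$
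\int_A\partial^\beta g_n=\iint\partial^\beta\phi(w)\,\frac{\chi_n(T)}{|\det T|}\Bigl(\int_{T(A-w)}F-J\Bigr)\dd T\dd w.
$$
If $Q+\supp\phi+B_{1/n}\Subset A$, then $Q\Subset T(A-w)$ for all $T$ and $w$ that contribute. This proves (b) for $D\in\A$. By (a) and dominated convergence it extends to $D\in\Ab$. Finally, (c) follows from
$$
g_n(z)=\int\frac{\chi_n(T)}{|\det T|}\int\phi(z-T^{-1}w)F(w)\dd w\dd T.
$$
\end{proof}

The second lemma uses only the half-spaces in $\Ab$, and so it holds for every $K$. It compares a value of $f$ with a mean over a long tube that points to the origin. The proof is a variant of Calder\'on's reproducing formula.

\begin{lem}\label{LEM-2} There are a constant $C$ and a function $\eta$ with $\int(1+|z|)|\eta(z)|\dd z<\infty$, both depending only on $d$, with the following property. Let $f$ be uniformly continuous and let its $K$-integral exist. If $0<h\le R\le L/3$ and $\delta=h/(3R)$, then
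$$
\Bigl|f(L,0)-\int f(L+\delta Lx,hy)\,\eta(x,y)\dd x\dd y\Bigr|\le C\omega(h)+\frac{C}{h^dL}\int_R^LS(r)\dd r.
$$
\end{lem}

\begin{proof} We first construct $\eta$. Let $a\in C_c^\infty(\R)$ and $b\in C_c^\infty(\R^{d-1})$ be real, even, and supported in the balls of radius $1/4$. We require that $a\ne0$ is orthogonal to the polynomials of degree at most $d+1$, and that $b(0)>0$ and $\int b=1$. Then $\phi(x,y)=a(x)b(y)$ is admissible. Put
$$
\psi_0(x,y)=\int a(x-\langle v,y\rangle)\,b(v)\dd v,\qquad\psi=\psi_0*\phi,\qquad\eta(x,y)=\int_0^1\psi(tx,y)\dd t.
$$
Denote the Fourier transform in $x$ by a tilde. We have $\tilde\psi_0(\xi,y)=\hat a(\xi)\hat b(\xi y)$ and $|\hat a(\xi)|\le C|\xi|^{d+2}$. Hence $\psi_0$, $\psi$ and $\eta$ are bounded by $C(1+|y|)^{-d-3}$. The first two vanish for $|x|>1+|y|$. So does $\eta$, because $x\eta(x,y)=\int_0^x\psi(t,y)\dd t$ and $\psi(\cdot,y)$ is even with integral zero. Thus all three functions are $O((1+|z|)^{-d-3})$.

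From $\partial_x(x\eta)=\psi$ we get $-\xi\partial_\xi\tilde\eta=\tilde\psi$, and therefore
$$
\int\eta=\int_{\R^{d-1}}\int_0^\infty\tilde\psi(\xi,y)\frac{\dd\xi}{\xi}\dd y=(2\pi)^{d-1}b(0)\int_0^\infty\hat a(\xi)^2\xi^{-d}\dd\xi>0.
$$
We normalize $a$ so that $\int\eta=1$.

Next, let $F$ be $(Q,M)$-controlled with $Q\subseteq\{x\le-1-|y|\}$. We claim that
\begin{equation}\label{eq:half}
\Bigl|\int F\psi\Bigr|\le CM.
\end{equation}
Take $g_n$ from Lemma \ref{LEM-1}. For $|t|,|v|\le1/4$ and $n\ge3$, the half-space $H_{t,v}=\{x-\langle v,y\rangle\le t\}$ contains $Q+\supp\phi+B_{1/n}$ in its interior. By Fubini's theorem and (b),
$$
\Bigl|\int\psi_0\,g_n\Bigr|=\Bigl|\iint a'(t)b(v)\Bigl(\int_{H_{t,v}}g_n\Bigr)\dd t\dd v\Bigr|\le CM.
$$
By (c), $\int\psi_0g_n$ converges to $\int\psi_0\cdot(\phi*F)=\int F\psi$. This proves \eqref{eq:half}.

Now let $h\le\lambda\le\delta L$, and put $F_\lambda(x,y)=f(L+\lambda x,hy)$ and $r=hL/(3\lambda)$. The function $F_\lambda$ is $(Q,M)$-controlled for
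$$
Q=\{(x,y):(L+\lambda x,hy)\in B_r\}\quad\text{and}\quad M=\lambda^{-1}h^{1-d}S(r).
$$
Each of $r$, $\lambda$ and $\lambda r/h$ is at most $L/3$, which implies $Q\subseteq\{x\le-1-|y|\}$. Let $m(\lambda)=\int F_\lambda\eta$. Since $\partial_\lambda[\lambda^{-1}\eta(x/\lambda,y)]=-\lambda^{-2}\psi(x/\lambda,y)$, we have $m'(\lambda)=-\lambda^{-1}\int F_\lambda\psi$. Thus \eqref{eq:half} yields
$$
|m(h)-m(\delta L)|\le Ch^{1-d}\int_h^{\delta L}S\Bigl(\frac{hL}{3\lambda}\Bigr)\frac{\dd\lambda}{\lambda^2}=\frac{3C}{h^dL}\int_R^{L/3}S(r)\dd r.
$$
It remains to note that $|f(L,0)-m(h)|\le\int\omega(h|z|)|\eta(z)|\dd z\le C\omega(h)$.
\end{proof}

The shape of $K$ enters through the following uniqueness result, which we prove in Section \ref{SEC-II}.

\begin{thm}\label{THM-2} Suppose that $K$ is not an ellipsoid, and let $Q\neq\varnothing$ be compact and convex. If a Borel function $F$ of linear growth satisfies $\int_AF=0$ for all $A\in\A$ with $Q\Subset A$, then $F=0$ almost everywhere outside $Q$.
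\end{thm}

We use it in its dual form, as one does in Wiener's Tauberian theorem.

\begin{proof}[Proof of Theorem \ref{THM-1}] Example \ref{EX-1} shows that (i) implies (ii). Assume (ii), and let $f$ be as in (i). Fix $R>0$ with $S(R)<\infty$, and let $0<h\le R$ and $\epsilon>0$. The integral in Lemma \ref{LEM-2} equals $\int f(Lx,y)\eta_h(x,y)\dd x\dd y$, where
$$
\eta_h(x,y)=\delta^{-1}h^{1-d}\,\eta\bigl((x-1)/\delta,\,y/h\bigr)
$$
does not depend on $L$.

The flat disc $Q=\{(0,y):|y|\le R\}$ is a null set. By Theorem \ref{THM-2} and the Hahn--Banach theorem, the indicator functions of the sets $A\in\A$ with $Q\Subset A$ span a dense subspace of $L^1(\R^d,(1+|z|)\dd z)$. So there are finitely many such sets $A_i$, and numbers $c_i$, with
$$
\int\Bigl|\eta_h-\sum_ic_i\mathbf 1_{A_i}\Bigr|(1+|z|)\dd z\le\epsilon.
$$
For large $L$ the stretched bodies $\{(Lx,y):(x,y)\in A_i\}$ contain $B_R$. They belong to $\A$, whence
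$$
\Bigl|\int_{A_i}f(Lx,y)\dd x\dd y\Bigr|\le\frac{|I|+S(R)}{L}.
$$
Put $N(L)=\sup_z|f(z)|/(1+|z|/L)$, which is finite. For $L\ge1$ we have $|f(Lx,y)|\le N(L)(1+|(x,y)|)$. Rotating $f$ changes none of $I$, $S$, $\omega$ and $N$. Lemma \ref{LEM-2} therefore gives
\begin{equation}\label{eq:main}
|f(z)|\le C\omega(h)+\epsilon N(L)+\frac{C}{h^dL}\int_R^LS(r)\dd r+\frac{|I|+S(R)}{L}\sum_i|c_i|
\end{equation}
for $L=|z|\ge L_0$, where $L_0$ and the $c_i$ depend only on $K$, $R$, $h$ and $\epsilon$. The last two terms tend to zero for $L\to\infty$.

Taking $h=R$ and $\epsilon=1/2$, we find $C'$ with $|f(z)|\le C'+\frac12N(|z|)$ for all $z\ne0$. The definition of $N$ implies $N(|z|)\le(1+|z|/L)N(L)$ for every $L>0$. Hence $N(L)\le C'+\frac12N(L)$, that is, $N(L)\le2C'$. Now \eqref{eq:main} shows
$$
\limsup_{|z|\to\infty}|f(z)|\le C\omega(h)+2C'\epsilon,
$$
and we let $h$ and $\epsilon$ tend to zero.
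\end{proof}

Let now $f$ take values in a Banach space, and define $S$, $\omega$ and $N$ with norms. We apply \eqref{eq:main} to $\ell\circ f$ and take the supremum over all real linear functionals $\ell$ of norm one. This gives \eqref{eq:main} for $f$, and the last paragraph of the proof applies unchanged.

\begin{thm}\label{THM-3} Suppose that $K$ is not an ellipsoid, and let $E$ be a Banach space. Every uniformly continuous $f\colon\R^d\to E$ whose $K$-integral exists tends to zero in norm at infinity.\hfill\qed
\end{thm}

\section{Barb\u{a}lat's Lemma and integral geometry}\label{SEC-II}

The model for Theorem \ref{THM-2} is Helgason's support theorem \cite[Chapter I, \S2]{Helgason}. It states that a continuous function $g$ vanishes outside a compact convex set $Q$ if $|z|^mg(z)$ is bounded for every $m$ and $g$ has integral zero over every hyperplane that misses $Q$. Rapid decay cannot be omitted there, and the same is true if one integrates over the spheres that enclose a ball. The functions annihilated in the latter case were described by Globevnik \cite{Globevnik} and by Epstein, Kleiner \cite{EK}. Example \ref{EX-1} and Theorem \ref{THM-2} show that, for affine images of a convex body and functions of linear growth, this lack of uniqueness is peculiar to ellipsoids.

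A second line of work concerns bodies whose parallel section functions are, on their supports, polynomials of bounded degree. Such bodies are ellipsoids; see Koldobsky, Merkurjev, Yaskin \cite{KMY} for smooth bodies, and Boman \cite{Boman} and the survey \cite{ABKVY} for another approach. Theorem \ref{THM-1} contains this statement. Indeed, for such a body $f(x,y)=\gamma(x)$ violates (i) whenever $\gamma\in C_c^\infty(\R)\setminus\{0\}$ has enough vanishing moments. Our proof ends with the same algebraic problem as the one in \cite{KMY}.

We first show that a counterexample to Theorem \ref{THM-2} leads to a homogeneous one. The link between the moments of a Radon transform and the expansion of the function at infinity is classical, see Solmon \cite{Solmon}. For an integer $k\ge1$ let $\mathcal G_k$ be the space of all $G\in C^\infty(\R^d\setminus\{0\})$ such that
$$
G(tz)=t^{-k}|t|^{-d}G(z)\ \text{ for }t\in\R\setminus\{0\}\quad\text{and}\quad\int_{\R^d\setminus A}G=0\ \text{ for }A\in\A\text{ with }0\in\inte A.
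$$

\begin{lem}\label{LEM-3} Let $g\in C^\infty(\R^d)$ satisfy the estimates in Lemma \ref{LEM-1}(a). Let $Q\ne\varnothing$ be compact and convex, and suppose that $\int_Dg=0$ for all $D\in\Ab$ with $Q\Subset D$. If $g$ does not vanish identically outside $Q$, then $\mathcal G_k\ne\{0\}$ for some $k\ge1$.
\end{lem}

\begin{proof} Let $\mathcal Rg(\theta,s)$ be the integral of $g$ over $\{\langle z,\theta\rangle=s\}$. For $U\in SO(d)$ we have $\mathcal Rg(Ue_1,s)=\int g(U(s,y))\dd y$. The estimates on $g$ allow us to differentiate under the integral arbitrarily often, so $\mathcal Rg$ is smooth on $S^{d-1}\times\R$. Differentiating integrals over half-spaces shows that $\mathcal Rg$ vanishes on the hyperplanes that miss $Q$. Therefore
$$
\hat g(\rho\theta)=\int\mathcal Rg(\theta,s)e^{-i\rho s}\dd s
$$
is a smooth function of $(\rho,\theta)\in\R\times S^{d-1}$.

Let $\sum_jH_j(\theta)\rho^j$ be its Taylor series at $\rho=0$. Then $H_j(-\theta)=(-1)^jH_j(\theta)$ and $H_0=\int g=0$. We extend $H_j$ to $\R^d$, homogeneous of degree $j$. The derivatives of order $l$ of $\hat g-\sum_{j\le m}H_j$ are $O(|\xi|^{m+1-l})$ near the origin, so this function is of class $C^m$ there. Moreover, $|\xi|^{2m}\hat g$ has bounded continuous derivatives up to order $2m$ for every $m$, because $(1+|z|)^{2m}\Delta^mg$ is integrable. Hence $\hat g$ and all its derivatives decay rapidly at infinity. Let $\zeta\in C_c^\infty(\R^d)$ equal $1$ near the origin. Then $\hat g-\zeta\sum_{j\le m}H_j$ has integrable derivatives up to order $m$, and its inverse Fourier transform is $O(|z|^{-m})$.

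Off the origin, the inverse Fourier transform of $H_j$ is a smooth function $G_j$, homogeneous of degree $-d-j$, see \cite[Theorems 7.1.16 and 7.1.18]{Hormander}. It has the same parity as $H_j$. The inverse transform of $(1-\zeta)H_j$ decays rapidly at infinity, since all derivatives of $(1-\zeta)H_j$ of high order are integrable. Altogether we have, for every $m$,
$$
g(z)=\sum_{j=1}^mG_j(z)+O(|z|^{-m})\quad\text{for }|z|\to\infty.
$$
If all $G_j$ were zero, then $g$ would vanish outside $Q$ by Helgason's theorem. Let $G_k$ be the first one that is not zero, so that $g=G_k+O(|z|^{-d-k-1})$. If $A\in\A$ and $0\in\inte A$, then $Q\Subset tA$ for large $t$, and
$$
0=t^k\int_{\R^d\setminus tA}g=\int_{\R^d\setminus A}G_k+O(1/t).
$$
Thus $G_k\in\mathcal G_k$.
\end{proof}

\begin{lem}\label{LEM-4} If $\mathcal G_k\ne\{0\}$ for some $k\ge1$, then $K$ is an ellipsoid.
\end{lem}

\begin{proof} By translating $A$ we see that the first partial derivatives of $G\in\mathcal G_j$ belong to $\mathcal G_{j+1}$. By Euler's identity they all vanish only if $G=0$. Hence $\mathcal G_j\ne\{0\}$ for all $j\ge k$.

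We may assume $0\in\inte K$. Let $u$ be the Minkowski functional of $K$, and put $v(z)=-u(-z)$ and $p_j=u^j+v^j$. Then $p_j(tz)=t^jp_j(z)$ for all real $t$. We claim that $p_j$ is a polynomial for every $j\ge k$.

Choose $G\in\mathcal G_j\setminus\{0\}$ and let $T\in GL(d)$. We use the coordinates $z=t(1,y)$, in which $\mathrm{d}z=|t|^{d-1}\dd t\dd y$. The point $z$ lies outside $T^{-1}K$ if and only if $t>1/u(T(1,y))$ or $t<1/v(T(1,y))$. Integration in $t$ gives
$$
0=\int_{\R^d\setminus T^{-1}K}G=\frac1j\int_{\R^{d-1}}G(1,y)\,p_j(T(1,y))\dd y.
$$
Put $\gamma=G(1,\cdot)$ and $P=p_j(1,\cdot)$. Then $\gamma\ne0$, $|\gamma(y)|\le C(1+|y|)^{-d-j}$ and $|P(y)|\le C(1+|y|)^j$. With $T(x,y)=(x,xw+Uy)$ we obtain
$$
\int\gamma(y)P(w+Uy)\dd y=0\quad\text{for all }w\in\R^{d-1}\text{ and }U\in GL(d-1).
$$
Thus, for $\chi\in C_c^\infty(GL(d-1))$, the function $P$ is orthogonal to all translates of
$$
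\gamma_\chi(y)=\int\chi(U)\,|\det U|^{-1}\gamma(U^{-1}y)\dd U.
$$
The Fourier transform $\hat\gamma_\chi(\xi)=\int\chi(U)\hat\gamma(U^\top\xi)\dd U$ is smooth for $\xi\ne0$, by the substitution used in \eqref{eq:smooth}. Given $\xi_0\ne0$, we can choose $\chi$ with $\hat\gamma_\chi(\xi_0)\ne0$, because $\hat\gamma\neq0$ is continuous and $GL(d-1)$ is transitive on the nonzero vectors. Every Schwartz function whose Fourier transform is supported close to $\xi_0$ is then the convolution of $\gamma_\chi$ with a Schwartz function. By Fubini's theorem it is orthogonal to $P$. So $\hat P$ is supported at the origin, and $P$ is a polynomial of degree at most $j$. The claim follows from $p_j(x,y)=x^jP(y/x)$.

That this forces $K$ to be an ellipsoid is shown in \cite{KMY}. We include a short argument. The ring $\R[z]$ is factorial, so a rational function that satisfies a monic equation over it is a polynomial. From $2(uv)^j=p_j^2-p_{2j}$ we see that $(uv)^k$ and $(uv)^{k+1}$ are polynomials. Hence $uv$ is rational, and thus a polynomial. The identity
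$$
(u+v)\,p_{2k}=p_{2k+1}+uv\,p_{2k-1}
$$
shows that $u+v$ is rational. Since $p_k$ is a monic polynomial in $u+v$ with coefficients in $\mathbb Z[uv]$, also $u+v$ is a polynomial. By homogeneity, $\ell=u+v$ is a linear form and $q=-uv$ is a positive definite quadratic form. As $v\le0$, we conclude that
$$
K=\{u\le1\}=\{(1-u)(1-v)\ge0\}=\{q+\ell\le1\}
$$
is an ellipsoid.
\end{proof}

The two lemmas give the support theorem, and so they complete the proof of Theorem \ref{THM-1}.

\begin{proof}[Proof of Theorem \ref{THM-2}] The function $F$ is $(Q,0)$-controlled. Let $\phi$ be admissible and supported in $B_r$. By Lemmas \ref{LEM-3} and \ref{LEM-4}, the functions $g_n$ of Lemma \ref{LEM-1} vanish outside $Q+B_{r+1/n}$. Hence $\phi*F=0$ outside $Q+B_r$. We take for $\phi$ the derivatives of order $d+2$ of a mollifier and let $r\to0$. It follows that all distributional derivatives of $F$ of order $d+2$ vanish on $\R^d\setminus Q$. This set is connected, so $F$ agrees almost everywhere on it with a polynomial $p$.

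The polynomial $(z,t)\mapsto t^d\int_Kp(z+tw)\dd w$ has the constant value $\int_Q(p-F)$ on the nonempty open set where $t>0$ and $Q\Subset z+tK$. It is therefore constant, and it vanishes at $t=0$. Dividing by $t^d$ and letting $t\to0$ gives $p=0$.
\end{proof}

\section{Rates of decay}\label{SEC-III}

In one variable, Farkas and Wegner \cite{FW} bound $|f(t)|$ in terms of the modulus of continuity and the tail of the integral beyond $t$. For H\"older continuity of order $\alpha$, the tail enters with the exponent $\alpha/(1+\alpha)$. Estimate \eqref{eq:main} is of a different kind, since it involves $S$ on the whole interval $[R,|z|]$. In this section we determine the bodies for which the tail at a distance comparable to $|z|$ is enough.

For distinct $p,q\in\inte K$, let the line through them meet $\partial K$ in $p'$ and $q'$, in the order $p',p,q,q'$. The \emph{Hilbert metric} of $K$ is
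$$
\varrho_K(p,q)=\frac12\log\frac{|q-p'|\,|p-q'|}{|p-p'|\,|q-q'|}.
$$
It is affinely invariant, and segments are geodesics. It is \emph{Gromov hyperbolic} if there is $\delta>0$ such that each side of each triangle in $\inte K$ lies within distance $\delta$ of the union of the other two. By a \emph{wedge} we mean an image of $[0,\infty)^2\times\R^{d-2}$ under an invertible affine map.

\begin{thm}\label{THM-4} The following are equivalent.
\begin{itemize}
\item[(i)] The Hilbert metric of $K$ is not Gromov hyperbolic.
\item[(ii)] $\Ab$ contains a wedge.
\item[(iii)] There is $C$ such that every uniformly continuous $f$ whose $K$-integral exists satisfies
$$
|f(z)|\le C\bigl(h^{-d}S(|z|/2)+\omega(h)\bigr)\quad\text{for all }z\ne0\text{ and }h>0.
$$
\item[(iv)] There are $c>0$ and a nondecreasing $\Psi\colon[0,\infty)\to[0,\infty)$ with $\Psi(0+)=0$ such that every Lipschitz function $f\in L^1(\R^d)$ satisfies $f(z)=O(\Psi(S(c|z|)))$ for $|z|\to\infty$.
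\end{itemize}
If these conditions hold, the constant in (iii) can be chosen to depend only on $d$.
\end{thm}

The equivalence of (i) and (ii) is an affine form of Benoist's description of hyperbolicity by orbit closures \cite{Benoist}; see also Zimmer \cite{Zimmer}. We prove it in the form that we need.

\begin{lem}\label{LEM-5} The Hilbert metric of $K$ is Gromov hyperbolic if and only if $\Ab$ contains no wedge. In this case $K$ is strictly convex, and every cone in $\Ab$ is a half-space or $\R^d$.
\end{lem}

\begin{proof} Suppose that $A_n\in\A$ converge to $[0,\infty)^2\times\R^{d-2}$. Their sections with $\R^2\times\{0\}$ converge to the quadrant, and the Hilbert metrics converge locally uniformly. In the quadrant, the distance of $p$ and $q$ is at least $\frac12\max_i|\log(p_i/q_i)|$. In the triangle with vertices $(e^{-t},e^{-t})$, $(e^t,e^t)$ and $(e^t,e^{-t})$, the point $(1,1)$ lies on one side and has distance at least $t/2$ from the other two. As $t$ is arbitrary, $\varrho_K$ is not hyperbolic.

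Suppose now that $\Ab$ contains no wedge. Let $\mathcal P$ be the family of planar sets $D$ with $D\times\R^{d-2}\in\Ab$. It is closed under limits and invertible affine maps. It contains every planar section through an interior point of a member of $\Ab$, as one sees by stretching the complementary directions.

No $D\in\mathcal P$ has a corner, since magnifying it would produce a wedge. If $D\in\mathcal P$ contains no line, then $\partial D$ contains no segment. Otherwise we may assume that $D$ lies in the upper half-plane and meets the horizontal axis in a nondegenerate interval $J\ne\R$. Vertical stretching then gives $J\times[0,\infty)\in\mathcal P$, which has a corner. In particular, $K$ is strictly convex. If a cone in $\Ab$ with apex $0$ is neither a half-space nor $\R^d$, then it misses both $w$ and $-w$ for some $w$. Its section with the plane spanned by $w$ and an interior point has a corner, which is impossible.

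Assume, finally, that $\varrho_K$ is not hyperbolic. Then there are planar sections $D_n$ of $K$, triangles $a_n,b_n,c_n$ in $D_n$, and points of $[a_n,b_n]$ at distance at least $n$ from $\Gamma_n=[a_n,c_n]\cup[c_n,b_n]$. By John's theorem we may apply affine maps so that these points become $0$ and $B_1\subseteq D_n\cap(-D_n)\subseteq B_2$. Along a subsequence $D_n\to D\in\mathcal P$. Since $D\cap(-D)\subseteq B_2$, the set $D$ contains no line. All accumulation points of the $\Gamma_n$ lie in $\partial D$, because points that converge in $\inte D$ stay at bounded distance from $0$. One of $|a_n|$ and $|b_n|$ is at most $2$, so we may assume $a_n\to a\in\partial D$. As $\partial D$ contains no segment, we get $c_n\to a$ and then $b_n\to a$. This contradicts $0\in[a_n,b_n]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-4}] By Lemma \ref{LEM-5}, (i) and (ii) are equivalent. If (iii) holds, then (iv) holds with $c=1/2$ and $\Psi(s)=s^{1/(d+1)}$.

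\smallskip

(ii)$\Rightarrow$(iii). The Hilbert metric of an ellipsoid is the Klein model of hyperbolic space. So $K$ is not an ellipsoid, and $f$ vanishes at infinity by Theorem \ref{THM-1}. We may assume that $z=2Re_1$ and $S(R)<\infty$. Fix a smooth $\kappa$, supported in $e_1+B_{1/8}$, with $\int\kappa p=p(0)$ for all polynomials $p$ of degree at most $d+1$. Put $\mu(h)=\int f(z+hw)\kappa(w)\dd w$. Then $|f(z)-\mu(h)|\le C\omega(h)$, and $\mu(2^jh)\to0$ for $j\to\infty$. It is therefore enough to prove
\begin{equation}\label{eq:dyadic}
|\mu(h)-\mu(2h)|\le Ch^{-d}S(R)\quad\text{for all }h>0.
\end{equation}

We have $\mu(h)-\mu(2h)=(\phi*F)(0)$, where $F(w)=f(z+hw)$ and $\phi(w)=\kappa(-w)-2^{-d}\kappa(-w/2)$. The function $\phi$ is admissible and supported in $-\frac32e_1+B_{3/4}$. The function $F$ is $(Q,M)$-controlled with $Q=-2(R/h)e_1+B_{R/h}$ and $M=h^{-d}S(R)$. Thus
$$
Q+\supp\phi\subseteq q+B_\sigma,\quad\text{where }\sigma=R/h+3/4\text{ and }q=-2\sigma e_1.
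$$
Take $g_n$ from Lemma \ref{LEM-1}, with $n\ge4$. Let $Y$ be an affine subspace of dimension $d-2$ in $\{x=0\}$. Its distance from $q$ is at least $2\sigma$. The right-angled wedge $W$ with edge $Y$ whose bisector passes through $q$ therefore contains $q+B_{\sqrt2\sigma}$. It belongs to $\Ab$, since all wedges are affinely equivalent. If $\nu_1$ and $\nu_2$ are its outer unit normals, then (a) and (b) give
\begin{equation}\label{eq:edge}
\Bigl|\int_Y\partial^\beta g_n\Bigr|=\Bigl|\int_W\partial_{\nu_1}\partial_{\nu_2}\partial^\beta g_n\Bigr|\le C_\beta M.
\end{equation}

For $d=2$ we take $Y=\{0\}$ and get $|g_n(0)|\le CM$. For $d\ge3$ let $r_\theta(s)$ be the integral of $g_n(0,\cdot)$ over $\{\langle y,\theta\rangle=s\}$. By \eqref{eq:edge} we have $\|r_\theta^{(j)}\|_\infty\le C_jM$. Fourier inversion in polar coordinates reads
$$
g_n(0)=\frac1{2(2\pi)^{d-1}}\int_{S^{d-2}}\int_\R|\tau|^{d-2}\,\hat r_\theta(\tau)\dd\tau\dd\theta.
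$$
The function $|\tau|^{d-2}(1+\tau^2)^{-d}$ lies in $W^{1,2}(\R)$, and hence it is the Fourier transform of some $k\in L^1(\R)$. The inner integral equals $2\pi\,(k*(1-\partial_s^2)^dr_\theta)(0)$. So again $|g_n(0)|\le CM$, where $C$ depends only on $d$. Letting $n\to\infty$ proves \eqref{eq:dyadic}.

\smallskip

(iv)$\Rightarrow$(ii). Suppose that $\Ab$ contains no wedge, and let $c$ and $\Psi$ be given. By monotonicity we may assume $c<1$. Choose a real Schwartz function $\varphi$ with $\varphi(0)=1$ whose Fourier transform has compact support in $\{|\xi_1|<c|\xi|\}$. Then $\varphi$ has integral zero over $\R^d$, and also over every half-space whose unit normal $\nu$ satisfies $|\nu_1|\ge c$. We claim that
$$
\epsilon(L):=\sup\Bigl\{\Bigl|\int_{A-Le_1}\varphi\Bigr|\;:\;A\in\A,\ A\supseteq B_{cL}\Bigr\}\longrightarrow0\quad\text{for }L\to\infty.
$$

Otherwise there are $L_n\to\infty$ and $D_n\in\A$ with $D_n\supseteq L_n(-e_1+B_c)$ such that $|\int_{D_n}\varphi|$ is bounded away from zero. These sets meet a fixed ball, say in points $w_n$, and we may assume $w_n\to w$. By convexity, a subsequence converges to some $D\in\Ab$ that contains $w+\Gamma$, where $\Gamma$ is the cone generated by $-e_1+B_c$. The recession cone $\lim_{t\to0+}t(D-w)$ contains $\Gamma$ and belongs to $\Ab$. By Lemma \ref{LEM-5} it is $\R^d$ or a half-space. Hence $D$ is $\R^d$ or a half-space, and in the latter case $w+\Gamma\subseteq D$ forces $\nu_1\ge c$ for the outer normal. Thus $\int_{D_n}\varphi\to\int_D\varphi=0$, a contradiction.

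Now choose $a_j>0$ decreasing so fast that the tails $t_j=\sum_{i>j}a_i$ satisfy
$$
t_j\|\varphi\|_\infty\le a_j/4\quad\text{and}\quad\Psi(2t_j\|\varphi\|_1)\le a_j/j.
$$
We choose $L_j\to\infty$ inductively so large that $f_j=\sum_{i<j}a_i\varphi(\cdot-L_ie_1)$ satisfies
$$
|f_j(L_je_1)|\le a_j/4\quad\text{and}\quad a_j\epsilon(L_j)+\int_{|z|>cL_j}|f_j|\le t_j\|\varphi\|_1.
$$
Then $f=\sum_ia_i\varphi(\cdot-L_ie_1)$ is Lipschitz and integrable, with $I=0$. Since $\int f_j=0$, we obtain $S(cL_j)\le2t_j\|\varphi\|_1$. Consequently $\Psi(S(cL_j))\le a_j/j$, whereas $f(L_je_1)\ge a_j/2$. So (iv) fails.
\end{proof}

For H\"older continuous functions we obtain the counterpart of the rate in \cite{FW}.

\begin{cor}\label{COR-1} Suppose that the Hilbert metric of $K$ is not Gromov hyperbolic. If the $K$-integral of $f$ exists and $\omega(h)\le ch^\alpha$ for some $\alpha\in(0,1]$, then
$$
|f(z)|\le C(1+c)\,S(|z|/2)^{\alpha/(d+\alpha)}\quad\text{for }z\ne0,
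$$
where $C$ depends only on $d$. The exponent cannot be increased, even if $C$ may depend on $f$.
\end{cor}

\begin{proof} Use Theorem \ref{THM-4}(iii) with $h=S(|z|/2)^{1/(d+\alpha)}$. If this number is zero, let $h\to0$ instead; if it is infinite, the estimate is trivial. The function $f(z)=\sum_{j\ge1}\max\{0,2^{-j}-|z-4^je_1|\}^\alpha$ is integrable and satisfies $\omega(h)\le h^\alpha$. It has $f(4^je_1)=2^{-j\alpha}$ and $S(4^j/2)\le C2^{-j(d+\alpha)}$, which proves the last assertion.
\end{proof}

Theorems \ref{THM-1} and \ref{THM-4} divide the convex bodies into three classes. Our last example shows that all of them occur in every dimension $d\ge2$.

\begin{ex}\label{EX-2} Let $K$ be the unit ball of the $p$-norm on $\R^d$. For $p=2$, Barb\u{a}lat's Lemma is false. For $p=1$ and $p=\infty$ it holds with the rate of Corollary \ref{COR-1}. By Lemma \ref{LEM-5}, the same is true for every body whose boundary contains a segment or has a point with two supporting hyperplanes.

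For $p=4$ the boundary is real analytic, and Benoist \cite{Benoist} proved that every convex body with real analytic boundary has a Gromov hyperbolic Hilbert metric. In this case every uniformly continuous function with a convergent $K$-integral tends to zero, but there is no bound by the tail as in Theorem \ref{THM-4}(iv), not even for integrable Lipschitz functions.
\end{ex}

\begin{thebibliography}{99}

\bibitem{ABKVY}
M.~Agranovsky, J.~Boman, A.~Koldobsky, V.~Vassiliev and V.~Yaskin, Algebraically integrable bodies and related properties of the Radon transform, arXiv:2212.07510.

\bibitem{Barbalat}
I.~Barb\u{a}lat, Syst\`emes d'\'equations diff\'erentielles d'oscillations non lin\'eaires, \emph{Rev. Math. Pures Appl.} \textbf{4} (1959), 267--270.

\bibitem{Benoist}
Y.~Benoist, Convexes hyperboliques et fonctions quasisym\'etriques, \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} \textbf{97} (2003), 181--237.

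\bibitem{Boman}
J.~Boman, A hypersurface containing the support of a Radon transform must be an ellipsoid. II: The general case, \emph{J. Inverse Ill-Posed Probl.} (2021), doi:10.1515/jiip-2020-0139.

\bibitem{EK}
C.~L.~Epstein and B.~Kleiner, Spherical means in annular regions, \emph{Comm. Pure Appl. Math.} \textbf{46} (1993), 441--451.

\bibitem{FW}
B.~Farkas and S.-A.~Wegner, Variations on Barb\u{a}lat's Lemma, \emph{Amer. Math. Monthly} \textbf{123} (2016), 825--830; arXiv:1411.1611.

\bibitem{Globevnik}
J.~Globevnik, Zero integrals on circles and characterizations of harmonic and analytic functions, \emph{Trans. Amer. Math. Soc.} \textbf{317} (1990), 313--330.

\bibitem{Helgason}
S.~Helgason, \emph{The Radon Transform}, 2nd ed., Birkh\"auser, Boston, 1999.

\bibitem{Hormander}
L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer-Verlag, Berlin, 1990.

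\bibitem{KC}
I.~Karafyllis and A.~Chaillet, Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barb\u{a}lat's lemma, arXiv:2012.07607.

\bibitem{KMY}
A.~Koldobsky, A.~Merkurjev and V.~Yaskin, On polynomially integrable convex bodies, \emph{Adv. Math.} \textbf{320} (2017), 876--886.

\bibitem{Solmon}
D.~C.~Solmon, Asymptotic formulas for the dual Radon transform and applications, \emph{Math. Z.} \textbf{195} (1987), 321--343.

\bibitem{Sun}
Z.~Sun, A gathering of Barbalat's lemmas and their (unsung) cousins, arXiv:2301.00466.

\bibitem{Zimmer}
A.~Zimmer, Subelliptic estimates from Gromov hyperbolicity, arXiv:1904.10861.

\end{thebibliography}

\end{document}
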